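# Finding Pure Alternatives in Finite Mixtures of Multinomial Logit Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2025) shows that a finite mixture of multinomial logit models can be learned from market shares when each component has two alternatives of its own. Most of the work lies in proving that pairwise kernel tests select these pure alternatives and estimate the preference parameters. We give a short, self-contained proof of that theorem. Up to sampling error in the shares, the test statistic is a quadratic form in the regression coefficients, so one bound on a matrix of fixed size handles every pair. No variance calculation or Taylor expansion of the statistic is needed. At the recommended bandwidth, the proof allows any tuning constant and gives any polynomial bound on the error probability. We state the regularity conditions implicit in the original and show that two of them cannot be omitted. We also prove the identification theorems without the inverse demand function.

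**Keywords:** discrete choice, finite mixtures, specification tests.

## 1 Introduction

In a finite mixture of multinomial logit models (FMML), each unobserved consumer type chooses by logit from its own unknown nest. An alternative is *pure* if only one type considers it. Li (2025) observes that the log-share difference of two pure alternatives of one type obeys a linear instrumental variable model. Testing that model pair by pair reveals the types.

The result has a population form, Li's Theorems 1–3, and a sample form, Li's Theorem 4. The sample form is our main subject. Its original proof takes thirteen lemmas (Appendices C and D of that paper) and draws on a further appendix of auxiliary bounds. We know of no other proof. We do not treat the second estimation step, Li's Theorems 5 and 6.

The original argument compares two-stage least squares (2SLS) with an infeasible version through their objective functions. It then expands the statistic around the true coefficient for pure pairs, and around a limiting coefficient for other pairs. The resulting variance and bias are computed by second-order Taylor expansions.

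We do not expand around any coefficient. The statistic at coefficient $b$ is $(1,-b)^\top U(1,-b)$, where $U$ is a matrix of fixed size that does not depend on $b$. Once $U$ is near its mean, the statistic is near its mean for all bounded $b$, including the estimated one. That mean is small for pure pairs and close to a positive squared norm for the others. The linearity of 2SLS in the dependent variable takes care of sampling error in the shares. The proof consists of three lemmas.

The argument also gives more. At Li's bandwidth, every positive tuning constant works and the error exponent is arbitrary. Nests may have very different sizes, which Li's Lemma F.14 excludes. No derivatives of the density are needed, and the bandwidth may be computed from the data.

The model, the estimator and the identification strategy are Li's. Pure alternatives adapt the separability condition of Donoho and Stodden (2003), and the statistic comes from Fan and Li (1996) and Zheng (1996). Benson et al. (2016) and Yu et al. (2026) recover logit nests in a different setting, where the offered set varies. Our probability tools are also known: the martingale inequality of Rio (2009) and the decomposition of Hoeffding (1948). They yield a simple version of the U-statistic bounds of Arcones (1995) and Giné et al. (2000). We include proofs of these tools, and quote only Chernoff's binomial bound and basic facts of analysis.

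Section 2 sets out the model. Sections 3 and 4 state the identification and estimation theorems, Section 5 gives two complements, and Section 6 concludes. Proofs are in the appendices, with the main proof in Appendix B.

## 2 Setting

### 2.1 General notation

Write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The symbol $|\cdot|$ denotes the size of a set or the Euclidean norm of a vector or matrix. Tuples are column vectors. For a random variable $Y$, put $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

### 2.2 Model

There are $J$ alternatives, $K$ types and $T$ markets. Type $k$ has weight $\pi_{kt}>0$ in market $t$, with $\sum_k\pi_{kt}=1$, and chooses from a nest $J_k$. The nests cover $[J]$ and may overlap. Mean utilities are

$$\delta_{kjt}=x_{jt}^\top\beta_k-\alpha_kp_{jt}+u_{kj}+\lambda_k\xi_{jt}.$$

Here $x_{jt}\in\mathbb R^{d-1}$ is exogenous, $p_{jt}$ is a price with instrument $z_{jt}\in\mathbb R$, and $\xi_{jt}$ is an unobserved quality. Put $\gamma_k=(\beta_k,\alpha_k)$ and $\gamma^K=(\gamma_1,\dots,\gamma_K)$. The shares are

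$$s_{jt}=\sum_{k:\,j\in J_k}A_{kt}e^{\delta_{kjt}},\qquad A_{kt}=\frac{\pi_{kt}}{\sum_{i\in J_k}e^{\delta_{kit}}}.\tag{1}$$

Let $I(k)$ be the set of alternatives that belong to $J_k$ and to no other nest, and let $\mathcal I_0=\{I(1),\dots,I(K)\}$. Two distinct members of one $I(k)$ form a *pure pair*. Write $\Delta^{jj'}s_t=\log s_{jt}-\log s_{j't}$. For a pure pair, $A_{kt}$ cancels:

$$\Delta^{jj'}s_t=(x_{jt}-x_{j't})^\top\beta_k-\alpha_k(p_{jt}-p_{j't})+u_{kj}-u_{kj'}+\lambda_k(\xi_{jt}-\xi_{j't}).\tag{2}$$

## 3 Identification

### 3.1 Identification assumptions

As in Li (2025), this section conditions on $x_t$, absorbs it into $u_{kj}$, and takes the scales $\lambda_k>0$ as given. Prices and log shares are integrable. The qualities belong to a class $\mathcal L$, which is either all integrable random variables or all bounded ones. Put $\pi^*_{kjt}=A_{kt}e^{-\alpha_kp_{jt}}$.

**Assumption 1.** *$|I(k)|\ge2$ for every $k$.*

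**Assumption 2.** *(a) $\mathbb E(\xi_{jt}\mid z_t)=0$ for every $j$. (b) For $j\ne j'$, the variable $\mathbb E(p_{jt}-p_{j't}\mid z_t)$ is not almost surely constant.*

**Assumption 3.** *If $j\neq j'$ do not form a pure pair, then $\mathbb E(\Delta^{jj'}s_t\mid z_t)$ is not an affine function of $\mathbb E(p_{jt}-p_{j't}\mid z_t)$.*

**Assumption 4.** *Let $j\in[J]$ and $\omega,\tilde\omega\in\mathbb R_+^K$. Let $\zeta_k,\tilde\zeta_k\in\mathcal L$ have mean zero given $z_t$, possibly on an enlarged probability space. If $\sum_k\omega_ke^{\zeta_k}\pi^*_{kjt}=\sum_k\tilde\omega_ke^{\tilde\zeta_k}\pi^*_{kjt}$ almost surely, then $\omega=\tilde\omega$.*

**Remark 3.1.** Li prints Assumption 4 with nonnegative errors, which would force them to vanish, but applies it to signed errors. We state the version that is applied.

We allow the bounded class because the unrestricted version fails when $K\ge2$. To see this, let $\varepsilon$ be an independent fair sign and let $\ell=\log(\pi^*_{1jt}/\pi^*_{2jt})$. The two sums agree for

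$$\omega=(1,1),\quad\zeta=(0,\varepsilon(2+\ell)),\quad\tilde\omega=(e,e^{-1}),\quad\tilde\zeta=(\varepsilon,\varepsilon(1+\ell)),$$

with all other coordinates zero. Our proof covers both classes. Section 4 does not use Assumption 4.

### 3.2 Identification of the parameters

Choose a reference alternative $j_k\in I(k)$ for each type, and normalize $u_{kj_k}=0$. Let $\mathcal G_t$ be the information consisting of the market $t$ and $(s_{j_kt},p_{j_kt},\xi_{j_kt})_{k\in[K]}$. Identification is up to relabeling of types.

**Theorem 1** (Li, 2025, Theorems 1–3).

*(a) Under Assumptions 1–3, the law of $(s_t,p_t,z_t)$ determines $K$, $\mathcal I_0$ and the $\alpha_k$.*

*(b) Under Assumptions 1–4, it also determines the nests $J_k$ and the effects $u_{kj}$ for $j\in J_k$.*

*(c) Suppose in addition that, for every non-reference $j$, the laws of $s_{jt}$ and $p_{jt}$ given $\mathcal G_t$ are known and $\mathbb E(\xi_{jt}\mid\mathcal G_t)=0$. Then all $\xi_{jt}$ and $\pi_{kt}$ are determined.*

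The proof is in Appendix A.

## 4 Estimation

We now observe empirical shares $\hat s_t$. Given the market variables, $N\hat s_t$ is multinomial with parameters $(N,s_t)$.

### 4.1 Algorithm

For a pair $j<j'$, which we suppress from the notation, put

$$v_t=(z_{jt},z_{j't}),\qquad X_t=(x_{jt}-x_{j't},\;p_{j't}-p_{jt},\;1),\qquad Z_t=(x_{jt}-x_{j't},\;v_t,\;1).$$

Let $W$ be a bounded, even, integrable kernel with $\int W=1$. For $a\in\mathbb R^2$, put $W_h(a)=W(a_1/h_1)W(a_2/h_2)/(h_1h_2)$. Li's Algorithm 1 has three steps.

1. For each pair, regress $\Delta^{jj'}\hat s_t$ on $X_t$ by 2SLS with instruments $Z_t$, omitting markets where either share is zero. Let $\hat r_t$ be the residual, set to zero in omitted markets.
2. Accept the pair if
$$\hat\Phi:=\frac1{T(T-1)}\sum_{t\ne\tau}\hat r_t\hat r_\tau W_h(v_t-v_\tau)<\eta.$$
3. Take the accepted pairs in lexicographic order. Add each to the first group it meets, or start a new group if it meets none. Return the groups $\hat{\mathcal I}_0$, and let $\hat\gamma_k$ be the average of the 2SLS slopes over the pairs assigned to group $k$.

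### 4.2 Statistical properties

Let $T\to\infty$ with $d$ fixed. The quantities $J,N,h_1,h_2$ and the model may depend on $T$. All bounds are uniform over $T$ and over pairs.

**Assumption 5** (Li's conditions).

- *(a) The coefficients $\gamma_k,\lambda_k,u_{kj}$ are bounded.*
- *(b) $\pi_{kt}>\psi$ for a constant $\psi>0$.*
- *(c) Markets are i.i.d., and $x_{jt},p_{jt},\xi_{jt}$ are bounded.*
- *(d) The eigenvalues of $\mathbb EZ_tZ_t^\top$ are bounded away from zero.*
- *(e) So are the singular values of $\mathbb EZ_tX_t^\top$. Also $\mathbb Ex_{jt}\xi_{it}=0$ and $\mathbb Ez_{jt}\xi_{it}=0$ for all $i,j$.*
- *(f) For every pair that is not pure and every $b$, $\mathbb E[\mathbb E(\Delta^{jj'}s_t-X_t^\top b\mid v_t)^2]\ge c_s>0$.*
- *(g) $h_1,h_2\to0$ and $Th_1h_2\to\infty$.*
- *(h) $\log J=o(Th_1h_2)$ and $JT\log^2J=o(Nh_1h_2)$.*

Li imposes the rank conditions on the sample matrices. By the law of large numbers, that implies the population versions above.

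The original proof also relies on conditions that its theorem does not list. We state them in the same or weaker form. Put $y_t=\Delta^{jj'}s_t-\mathbb E\Delta^{jj'}s_t$ and $w_t=(y_t,X_t)$.

**Assumption R** (Regularity).

- *(a) The instruments are bounded and belong to the i.i.d. market data. The vector $v_t$ has a bounded density $f$. For pure pairs, $\mathbb E(\xi_{jt}-\xi_{j't}\mid v_t)=0$.*
- *(b) The function $G(v)=f(v)\,\mathbb E(w_t\mid v_t=v)$ satisfies $\int|G(v+a)-G(v)|\,dv\to0$ as $a\to0$, uniformly over $T$ and over pairs.*
- *(c) $\log T=O(Th_1h_2)$.*

**Remark 4.1.** Part (a) is used in Li's equation (7) and Lemmas C.1 and D.6. Part (b) follows from the bounded derivatives used in Li's Lemma D.8. It is automatic if the model does not vary with $T$, because translation is continuous in $L^1$. Part (c) holds for Li's bandwidths, which have order $T^{-1/6}$. Section 5.2 shows that neither (b) nor (c) can be omitted.

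We match each estimated group to its type when $\hat{\mathcal I}_0=\mathcal I_0$, and count the estimation error as infinite otherwise.

**Theorem 2** (Li, 2025, Theorem 4). *Under Assumptions 1, 5 and R, there are constants $c_0,c_1,c_2,C_2>0$ such that, with $\eta=c_0\sqrt{\log(J\vee T)/(Th_1h_2)}$,*

$$\mathbb P(\hat{\mathcal I}_0\ne\mathcal I_0)<c_1(J\vee T)^{-c_2},$$

*and for every $\epsilon>0$,*

$$\mathbb P(|\hat\gamma^K-\gamma^K|>\epsilon)<Te^{-C_2T\epsilon^2}+c_1(J\vee T)^{-c_2}.$$

*If $\log T=o(Th_1h_2)$, then $c_0$ and $c_2$ may be any positive numbers, with $c_1$ depending on them.*

In particular, $\hat\gamma^K$ is consistent. The proof is in Appendix B.

## 5 Extension

### 5.1 Bandwidths computed from the data

Li recommends the Gaussian kernel with $h_i=1.06\,\hat\sigma_iT^{-1/6}$, where $\hat\sigma_i$ is the sample standard deviation of the $i$th coordinate of $v_t$.

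**Corollary 5.1.** *Suppose the assumptions of Theorem 2 hold for $h_1=h_2=T^{-1/6}$. Then its conclusions hold for the recommended kernel and bandwidths, for all $c_0,c_2>0$.*

### 5.2 The role of the regularity conditions

**Proposition 5.2.** *(a) Suppose $K\ge2$, R(c) fails, and the other assumptions of Theorem 2 hold. Then $\liminf\mathbb P(\hat{\mathcal I}_0=\mathcal I_0)=0$ for every $c_0>0$.*

*(b) There is a sequence of models satisfying all assumptions of Theorem 2 except R(b), for which $\mathbb P(\hat{\mathcal I}_0=\mathcal I_0)\to0$ for every $c_0>0$.*

Both results are proved in Appendix C.

## 6 Conclusion

Selection of pure alternatives rests on three facts. Empirical log shares are uniformly accurate. One matrix per pair controls the statistic at every bounded coefficient. The mean of the statistic separates pure pairs from the rest. For a pair that is not pure, we need to know nothing about the 2SLS estimate except that it is bounded.

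## A Identification: Proof of Theorem 1

The three steps are Li's. We work directly with (1), so the inverse demand function and its moment conditions are not needed. We drop the index $t$.

(a) For a pure pair, (2) and Assumption 2(a) give

$$\mathbb E(\Delta^{jj'}s\mid z)=u_{kj}-u_{kj'}-\alpha_k\mathbb E(p_j-p_{j'}\mid z).$$

By Assumption 3, no other pair satisfies an affine relation. Hence the observed law determines the pure pairs. By Assumption 1, they are the edges of $K$ disjoint complete graphs on the sets $I(k)$. The slope $-\alpha_k$ is unique by Assumption 2(b).

(b) Take a second structure, marked by tildes, with the same observed law. By (a), it has the same $I(k)$ and $\alpha_k$, and we give it the same references. Realize both on one probability space with common observables, drawing their latent variables independently given those observables.

Equation (1) for $j_k$ gives $\tilde A_k=A_ke^{\lambda_k(\xi_{j_k}-\tilde\xi_{j_k})}$. Put $\omega_{kj}=\mathbb 1\{j\in J_k\}e^{u_{kj}}$. Equation (1) for any $j$ then reads

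$$\sum_k\omega_{kj}e^{\lambda_k\xi_j}\pi^*_{kj}=s_j=\sum_k\tilde\omega_{kj}e^{\lambda_k(\tilde\xi_j+\xi_{j_k}-\tilde\xi_{j_k})}\pi^*_{kj}.$$

All exponents lie in $\mathcal L$ and have mean zero given $z$. Assumption 4 gives $\omega_{kj}=\tilde\omega_{kj}$, which determines the nests and the effects.

(c) Choose $j\in I(k)\setminus\{j_k\}$. Conditioning (2) on $\mathcal G$ gives

$$\lambda_k\xi_{j_k}=u_{kj}-\mathbb E[\Delta^{jj_k}s+\alpha_k(p_j-p_{j_k})\mid\mathcal G].$$

The right side is known. Equation (1) for $j_k$ now determines $A_k$. For any $j$, the right side of (1) is then a known, strictly increasing function of $\xi_j$, so $\xi_j$ is determined. Finally, $\pi_k=A_k\sum_{i\in J_k}e^{\delta_{ki}}$. ∎

## B Selection of pure alternatives: Proof of Theorem 2

Let $c_2>0$, to be chosen later, and put

$$L=\log(J\vee T),\qquad H=h_1h_2,\qquad\rho=\sqrt{\frac L{TH}},\qquad q=2\log J+c_2L.$$

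Thus $\eta=c_0\rho$. By Assumptions 5(h) and R(c), $\bar\rho:=\limsup\rho$ is finite. Since $H\to0$ and $\log J/(TH)\le\rho\sqrt{\log J/(TH)}=o(\rho)$,

$$\sqrt{q/T}=o(\rho),\qquad \frac q{TH}=c_2\rho^2+o(\rho).\tag{3}$$

Constants $C$ may change from line to line, but do not depend on $T$, the pair, $c_0$ or $c_2$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform over pairs and may depend on $c_2$. We may assume $T$ is large, because increasing $c_1$ covers finitely many values of $T$.

**Lemma B.1** (Shares). *The variable $y_t$ is bounded. There is a deterministic $\nu$, with $\nu=o(H\rho)$ and $\nu^2=o(\log T/T)$, such that with probability at least $1-2e^{-c_2L}$, all $\hat s_{jt}$ are positive and $|\log\hat s_{jt}-\log s_{jt}|\le\nu$.*

*Proof.* Utilities are bounded and $\psi<\pi_{kt}\le1$. So (1) gives

$$a_j/C\le s_{jt}\le Ca_j,\qquad a_j:=\sum_{k:\,j\in J_k}|J_k|^{-1}\ge1/J.$$

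Each $\log s_{jt}$ therefore stays within a bounded distance of a constant, and $y_t$ is bounded.

With this $C$, put $\nu^2=12C(c_2+2)JL/N$. Assumption 5(h) gives $\nu^2=o(HL/(T\log^2J))$. Both rates follow, since $HL/T=H^2\rho^2$ and $L/\log^2J=O(\log T)$.

By Lemma D.1, the event $|\hat s_{jt}/s_{jt}-1|>\nu/2$ has probability at most $2e^{-(c_2+2)L}$. Sum over the $JT\le e^{2L}$ shares, and use $|\log(1+a)|\le2|a|$ for $|a|\le1/2$. ∎

Subtracting a constant from the dependent variable changes only the 2SLS intercept. We may therefore analyze the regression of $\hat y_t=\Delta^{jj'}\hat s_t-\mathbb E\Delta^{jj'}s_t$ on $X_t$. Call its coefficient $\hat b$. For nonrandom $b$, define

$$r_t(b)=y_t-X_t^\top b,\qquad\Phi_h(b)=\mathbb E[r_1(b)r_2(b)W_h(v_1-v_2)].$$

**Lemma B.2** (Approximation). *There are a constant $C_*$, independent of $c_0$ and $c_2$, and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-c_2L}$, on which the following hold for every pair. The average $T^{-1}\sum_tZ_tw_t^\top$ is within $o(\rho)$ of its mean, $|\hat b|\le C$, and*

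$$|\hat b-b|\le C\Big|\frac1T\sum_tZ_tr_t(b)\Big|+C\nu\quad\text{for all }b,\tag{4}$$

$$|\hat\Phi-\Phi_h(\hat b)|\le C_*c_2\rho^2+o(\rho).\tag{5}$$

*Proof.* Consider the $(d+2)\times(d+2)$ matrix

$$U=\binom T2^{-1}\sum_{\tau<t}\frac{w_tw_\tau^\top+w_\tau w_t^\top}2\,W_h(v_t-v_\tau).$$

We have $|W_h|\le C/H$, and $\mathbb E|W_h(v-v_1)|\le\sup f\int|W_h|\le C$ for every $v$. So Lemma D.3 applies to each entry, with $M=C/H$ and $B=C$. Lemma D.2 applies to the entries of $S=T^{-1}\sum_tZ_tZ_t^\top$ and $T^{-1}\sum_tZ_tw_t^\top$.

By Markov's inequality, $\mathbb P(|Y|>e\|Y\|_q)\le e^{-q}$ for any $Y$. Apply this to the centered entries of the three matrices, for all pairs. The total failure probability is at most $CJ^2e^{-q}=Ce^{-c_2L}$. Let $\mathcal E$ be the event that none of these bounds fails and the conclusion of Lemma B.1 holds. On $\mathcal E$, the two averages are within $C\sqrt{q/T}=o(\rho)$ of their means, and by (3),

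$$|U-\mathbb EU|\le C\Big(\sqrt{\frac qT}+\frac q{TH}\Big)=Cc_2\rho^2+o(\rho).\tag{6}$$

The rest is deterministic. On $\mathcal E$, no market is omitted. With $Q=T^{-1}\sum_tZ_tX_t^\top$,

$$\hat b=\Gamma\,\frac1T\sum_tZ_t\hat y_t,\qquad\Gamma=(Q^\top S^{-1}Q)^{-1}Q^\top S^{-1}.$$

The matrices $Q$ and $S$ are bounded and within $o(1)$ of their means. So $|\Gamma|\le C$ by Assumption 5(d,e). Since $\Gamma Q$ is the identity and $|\hat y_t-y_t|\le2\nu$, we obtain (4). Taking $b=0$ gives $|\hat b|\le C$.

Consequently $r_t(\hat b)$ is bounded, and it differs from $\hat r_t$ by at most $2\nu$. With $\theta=(1,-\hat b)$, we get

$$|\hat\Phi-\theta^\top U\theta|\le C\nu/H=o(\rho).$$

Since $\Phi_h(\hat b)=\theta^\top(\mathbb EU)\theta$ and $|\theta|\le C$, (5) follows from (6). ∎

For a pure pair of type $k$, equation (2) supplies a bounded coefficient $b_0$ with slopes $\gamma_k$ and $r_t(b_0)=\lambda_k(\xi_{jt}-\xi_{j't})$.

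**Lemma B.3** (Separation). *For a pure pair, $|\Phi_h(b)|\le C|b-b_0|^2$. For $b$ in a fixed bounded set, there is $c_*>0$ such that $\Phi_h(b)\ge c_*-o(1)$ uniformly over $b$ and over all other pairs.*

*Proof.* Put $m_b(v)=\mathbb E(r_t(b)\mid v_t=v)$ and $g_b=m_bf=(1,-b)^\top G$. Independence of markets gives

$$\Phi_h(b)=\iint g_b(v)\,g_b(v+a)\,W_h(a)\,dv\,da.$$

For a pure pair, $m_{b_0}=0$ by R(a). Hence $|g_b|\le C|b-b_0|f$, which gives the first claim.

For bounded $b$, both $m_b$ and $g_b$ are bounded. Since $\int W_h=1$,

$$\Big|\Phi_h(b)-\int g_b^2\Big|\le C\int|W_h(a)|\int|G(v+a)-G(v)|\,dv\,da=o(1).$$

Indeed, the inner integral is bounded, and by R(b) it is uniformly small near $a=0$. The total mass of $|W_h|$ is constant, and its mass outside any neighborhood of zero tends to zero.

Finally, $f$ has bounded support. For a pair that is not pure, Assumption 5(f) and the Cauchy–Schwarz inequality give

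$$c_s\le\int m_b^2f\le C\int|g_b|\le C\Big(\int g_b^2\Big)^{1/2}.$$

Take $c_*=(c_s/C)^2$. ∎

*Proof of Theorem 2.* **Selection.** Work on $\mathcal E$. For a pure pair, $\mathbb EZ_tr_t(b_0)=0$ by Assumptions 5(e) and R(a). So (4) gives $|\hat b-b_0|=o(\rho)$. Then (5) and Lemma B.3 yield

$$\hat\Phi\le(C_*c_2\bar\rho+o(1))\,\rho\quad\text{for pure pairs},$$

$$\hat\Phi\ge c_*-C_*c_2\bar\rho^2-o(1)\quad\text{for all other pairs}.$$

Choose $c_0$ with $2c_0\bar\rho<c_*$, and then $c_2$ with $C_*c_2\bar\rho<c_0$. If $\log T=o(TH)$, then $\bar\rho=0$ and every positive choice qualifies. For large $T$, the threshold $c_0\rho$ lies strictly between the two bounds. Thus exactly the pure pairs are accepted.

Within $I(k)$, the pairs containing its smallest element are processed first, and they assemble $I(k)$ into one group. Hence $\hat{\mathcal I}_0=\mathcal I_0$ on $\mathcal E$. This proves the first bound.

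**Estimation.** For each $k$, average $|T^{-1}\sum_tZ_tr_t(b_0)|$ over the pairs in $I(k)$. Let $V$ be the sum of these $K$ averages. Since $K<1/\psi$, (4) gives

$$|\hat\gamma^K-\gamma^K|\le CV+C\nu\quad\text{on }\mathcal E.$$

Lemma D.2 and the triangle inequality give $\|V\|_m\le C\sqrt{m/T}$ for all $m\ge2$, whatever the number of pairs.

Put $m=C_2T\epsilon^2$, with $C_2\le1$. If $m\le\log T$, the claimed bound exceeds one. Otherwise $\epsilon^2>\log T/T$, so for large $T$ we have $m\ge2$ and $C\nu\le\epsilon/2$. Markov's inequality gives

$$\mathbb P(CV>\epsilon/2)\le\big(C'\sqrt{C_2}\big)^m\le e^{-m},$$

where $C'$ is a constant and $C_2$ is chosen small enough. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

## C Proofs for the extensions

*Proof of Corollary 5.1.* Define $\rho$ using $H=T^{-1/3}$, so that $\rho\to0$. When $S$ is near its mean, Assumption 5(d) and boundedness place $h$ in the square $T^{-1/6}[1/C,C]^2$. On this square, $\eta$ lies between positive constant multiples of $\rho$, and Lemma B.3 holds uniformly.

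Cover the square by a grid of mesh $1/T$, which has $O(T^2)$ points. Replace $q$ by $q+2L$ and include all grid points in the union bound of Lemma B.2. Then (5) holds at every grid point with error $o(\rho)$.

For the Gaussian kernel, $\sup_a|\partial W_h(a)/\partial h_i|=O(T^{1/2})$ on the square. Moving $h$ to the nearest grid point therefore changes $\hat\Phi$ by $O(T^{-1/2})=o(\rho)$. So $\hat\Phi=o(\rho)$ for pure pairs, and $\hat\Phi\ge c_*-o(1)$ for the others. The rest of the proof is unchanged. ∎

*Proof of Proposition 5.2.* (a) Along a subsequence, $\eta\to\infty$. Take a pair that is not pure. The proofs of Lemma B.1 and of the bound $|\hat b|\le C$ do not need R(c), because $L/T\to0$ without it. So, with probability tending to one, $|\hat\Phi|$ is at most a constant times the average of $|W_h(v_t-v_\tau)|$ over $t\ne\tau$. This average has bounded mean. Along the subsequence, the pair is therefore accepted, and placed in one group, with probability tending to one.

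(b) Take $d=1$, nests $\{1,2\}$ and $\{3,4\}$, $h_1=h_2=T^{-1/6}$ and $N=T^2$. Let $p_t=z_t$ be uniform on $[0,1]^4$, let $\xi_t$ be independent of it and uniform on $[-1,1]^4$, and put $\delta_{kjt}=\xi_{jt}-p_{jt}$. For a positive integer $n$, choose the type weights so that

$$\log(A_{1t}/A_{2t})=\cos(2\pi nz_{1t})+\cos(2\pi nz_{2t}).$$

These weights are bounded away from zero.

For $j\le2<j'$ and $b_1=(1,0)$, we have $\mathbb E(r_t(b_1)\mid v_t)=\cos(2\pi nz_{jt})$. This is orthogonal to every affine function of $v_t$. So Assumption 5(f) holds with $c_s=1/2$, and $\mathbb EZ_tr_t(b_1)=0$. The remaining conditions other than R(b) are immediate.

For fixed $T$, the Riemann–Lebesgue lemma gives $\Phi_h(b_1)\to0$ as $n\to\infty$. Choose $n=n_T$ with $|\Phi_h(b_1)|\le1/T$. Lemma B.2 does not use R(b), and it gives $\hat b-b_1=o(\rho)$ on $\mathcal E$. The quadratic $\Phi_h$ has bounded coefficients, so (5) gives $\hat\Phi=o(\rho)$. The pair is accepted although it is not pure. ∎

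## D Tools

**Lemma D.1** (Chernoff; see Mitzenmacher and Upfal, 2005, Chapter 4). *If $Y$ is binomial with parameters $(N,s)$ and $0<a<1$, then $\mathbb P(|Y-Ns|\ge aNs)\le2e^{-Nsa^2/3}$.*

**Lemma D.2** (Rio, 2009). *For $q\ge2$ and bounded martingale differences $D_t$,*

$$\Big\|\sum_tD_t\Big\|_q^2\le(q-1)\sum_t\|D_t\|_q^2.$$

*In particular, an average of $T$ independent variables bounded by $B$ is within $2B\sqrt{q/T}$ of its mean in $L^q$.*

*Proof.* By induction, it suffices to show that $\|Y+D\|_q^2\le\|Y\|_q^2+(q-1)\|D\|_q^2$ for bounded $Y,D$ with $\mathbb E(D\mid Y)=0$. We may assume $\|Y\|_q>0$.

The function $F(a)=\mathbb E|Y+aD|^q$ is convex with $F'(0)=0$, so it is positive. Hölder's inequality gives $F''\le q(q-1)F^{1-2/q}\|D\|_q^2$. Since $2/q\le1$,

$$(F^{2/q})''\le\tfrac2qF^{2/q-1}F''\le2(q-1)\|D\|_q^2.$$

Integrate twice from $0$ to $1$. ∎

**Lemma D.3** (U-statistics). *Let $O_1,\dots,O_T$ be i.i.d., with $T\ge2$. Let $R$ be symmetric with $|R|\le M$, and suppose $R_1(o)=\mathbb ER(o,O_1)$ satisfies $|R_1|\le B$. Then $U=\binom T2^{-1}\sum_{\tau<t}R(O_t,O_\tau)$ satisfies, for $q\ge2$,*

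$$\|U-\mathbb EU\|_q\le4B\sqrt{q/T}+8Mq/T.$$

*Proof.* Put $\mu=\mathbb EU$ and $R_2(o,o')=R(o,o')-R_1(o)-R_1(o')+\mu$. Then $|R_2|\le4M$, and $R_2$ has mean zero in each argument when the other is fixed. We have

$$U-\mu=\frac2T\sum_t(R_1(O_t)-\mu)+\binom T2^{-1}\sum_tD_t,\qquad D_t=\sum_{\tau<t}R_2(O_t,O_\tau).$$

By Lemma D.2, the first term has norm at most $4B\sqrt{q/T}$.

The summands of $D_t$ are martingale differences if $O_t$ is revealed first. So $\|D_t\|_q^2\le16M^2q(t-1)$. The $D_t$ are themselves martingale differences in the natural order. So $\|\sum_tD_t\|_q^2\le16M^2q^2\binom T2$. The result follows from $\binom T2\ge T^2/4$. ∎
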